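# Low Rank Does Not Help Bilinear Bandits with up to exp(√(dr)) Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bilinear bandit, the learner picks one arm from each of two sets in $\mathbb R^d$ and receives a noisy reward determined by an unknown matrix of rank $r$. With $N$ arms per set, ignoring the rank gives regret $O(d\sqrt{T\log N})$ over $T$ rounds. We prove that, for every rank and all $T\ge\mathrm{poly}(d)$, this is minimax optimal up to a factor $d^{o(1)}$ whenever $\mathrm{poly}(d)\le N\le\exp(\sqrt{dr})$. For longer horizons the factor is only $O(\log^{3/2}d)$. Up to the same factors, the minimax regret over arbitrary fixed arm sets is therefore at least $d^{5/4}r^{1/4}\sqrt T$. This improves the known $\Omega(d\sqrt T)$ bound polynomially at every rank and meets the known upper bound at full rank. The proof first hides one rank-one matrix from every adaptive learner. It then uses Ruzsa–Szemerédi graphs to place nearly $r^2$ independent copies of that problem inside one matrix of rank $r$.

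## 1 Introduction

A laboratory that screens compounds against proteins runs one assay at a time and wants as many assays as possible to succeed. Each compound and each protein has a feature vector, and it is often believed that a few latent factors decide whether the two interact. We ask how much this belief is worth to a learner who must explore and exploit at once.

Jun et al. (2019) formalized the setting as the low-rank bilinear bandit. In round $t$ the learner selects $x_t\in\mathcal X\subset\mathbb R^d$ and $z_t\in\mathcal Z\subset\mathbb R^d$ and sees
$$y_t=x_t^\top\Theta^*z_t+\eta_t,\tag{1}$$
where $\Theta^*$ has rank at most $r$ and $\eta_t$ is noise. Performance is measured by
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X,z\in\mathcal Z}x^\top\Theta^*z-x_t^\top\Theta^*z_t\Big).\tag{2}$$

The baseline is to forget the rank and run a linear bandit algorithm on the $d^2$-dimensional features $\mathrm{vec}(xz^\top)$. With at most $N$ arms on each side, this costs $O(d\sqrt{T\log N})$. Applying it to a discretization gives $\tilde O(d^{3/2}\sqrt T)$ for arbitrary arm sets (Jang et al., 2021).

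Much less is known in the other direction. Jun et al. (2019) noted the bound $\Omega(d\sqrt T)$ inherited from linear bandits and asked for a nontrivial one. They conjectured $d^{3/2}\sqrt{rT}$, because a random pair of arms carries very little signal. The upper bound of Jang et al. (2021) rules this out for growing $r$. Lattimore and Hao (2021) identified the weakness of the signal-strength argument: on the unit ball, a learner can use what it has already learned to amplify the signal.

This leaves a basic question. *For which ranks and arm-set sizes is the linear reduction already optimal?* We show that every algorithm suffers regret
$$d\sqrt{T\,\min\{\log N,\sqrt{dr}\}}\tag{3}$$
on some fixed arm sets, up to a factor $d^{o(1)}$. The reduction is thus optimal up to $\exp(\sqrt{dr})$ arms. With no limit on $N$, (3) becomes $d^{5/4}r^{1/4}\sqrt T$. This exceeds the natural guess $d\sqrt{rT}$ by the factor $(d/r)^{1/4}$.

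The proof has two steps. First, we build a rank-one problem, which we call a *cell*, in which amplification is impossible. For a long time the learner cannot even tell whether the cell contains a good pair of arms.

Second, we combine many cells. Putting $r$ cells along a block diagonal does not help, because the cells become too small. We instead place about $r^2$ cells, each of dimension about $d/r$, on the 4-cycles of a graph in which no other cycle contributes to the reward. The cells fall into about $r$ groups, and the learner has to search the groups one at a time.

We do not determine the minimax regret for $N$ far above $\exp(\sqrt{dr})$. There, a factor of up to $(d/r)^{1/4}$ separates (3) from the best upper bound.

Section 2 fixes the setting and outlines the argument. Sections 3 and 4 carry out the two steps, and Section 5 gives the matching upper bound. Section 6 discusses related work and Section 7 lists open problems. All proofs are in the supplementary material.

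> **Parameters:** number of groups $L\approx r$, cell dimension $n\approx d/L$, code length $m\approx\sqrt n$.
>
> **Step 1** (Section 3)
> - Fix a codebook of $e^m$ pairs of vectors in $\mathbb R^n$. Their directions are the arms of a cell.
> - A cell holds a rank-one matrix $uv^\top$. It is a *decoy* if $(u,v)$ is a fresh Gaussian pair, and *planted* if $(u,v)$ is a codeword.
>
> **Step 2** (Section 4)
> - Place $L$ groups of nearly $L$ cells in a matrix of rank $L$.
> - An arm names a group and one cell arm for each cell of that group. Two arms that name the same group collect the sum of its cell rewards.
> - A known term of rank $L$ penalizes pairs that name different groups.
> - Plant every cell of one group. All other cells are decoys.

*Figure 1: A sketch of the hard instance.*

## 2 Preliminaries

The noise variables $\eta_t$ are independent $N(0,1)$. The minimax regret is
$$\mathfrak R(d,r,N,T)=\sup_{\mathcal X,\mathcal Z}\ \inf_{\text{algorithms}}\ \sup_{\Theta^*}\ \mathbb E[\mathrm{Regret}_T].$$
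Here $\mathcal X$ and $\mathcal Z$ range over compact subsets of the unit ball of $\mathbb R^d$ with at most $N$ elements each, and $N=\infty$ is allowed. The matrix satisfies $\mathrm{rank}(\Theta^*)\le r$ and $\|\Theta^*\|_F\le1$. The algorithm knows the arm sets, $r$ and $T$. It may be randomized and has no computational limits.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for standard basis vectors and $\otimes$ for the Kronecker product. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Numbered constants are fixed.

**Theorem 1** (An informal version of Corollaries 1 and 2). *Let $1\le r\le d$, and let $N$ and $T$ be at least fixed polynomials in $d$. Up to a factor $d^{o(1)}$, the minimax regret is at least (3), with equality when $N\le\exp(\sqrt{dr})$.*

The exponents arise as follows, ignoring factors $d^{o(1)}$. Scale all cell rewards by $\gamma$. A planted cell has a pair of arms worth $\gamma n$, whereas a decoy has none worth more than $\gamma m$. Step 1 shows that telling the two apart takes $m/\gamma^2$ pulls, provided $m\le\sqrt n$. Before that time the advantage of any test is so small that pulling $L$ cells at once does not help.

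Searching $L$ groups therefore takes $T=Lm/\gamma^2$ rounds, and each round loses $\gamma Ln$. Eliminating $\gamma$ gives regret
$$Ln\sqrt{LmT}.$$
With $Ln=d$, $L=r$ and $m=\sqrt n$, this is $d^{5/4}r^{1/4}\sqrt T$.

## 3 Step 1: Hiding a rank-one matrix

The goal of this step is a rank-one problem in which a good pair of arms is hard to detect. Throughout, $C_0$ is a sufficiently large universal constant, and the integer $n$ and the real number $m$ satisfy
$$d\ge C_0,\qquad n\le d,\qquad C_0\log d\le m\le\sqrt n.\tag{4}$$

**The codebook.** Let $K=\lfloor e^m\rfloor$. A codebook is a list of pairs $(u^{(i)},v^{(i)})\in\mathbb R^n\times\mathbb R^n$, $i=1,\dots,K$. Its arm sets are
$$\mathcal U=\{u^{(i)}/\|u^{(i)}\|\}_{i\le K},\qquad \mathcal V=\{v^{(i)}/\|v^{(i)}\|\}_{i\le K}.$$

**Lemma 1.** *Under (4), there is a codebook with the following properties.*

- **(P1)** *All of $\|u^{(i)}\|^2$ and $\|v^{(i)}\|^2$ lie in $[n/2,2n]$.*
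- **(P2)** *For every symmetric $W$ with $0\preceq W\preceq I$ and $\mathrm{tr}\,W\le m$, fewer than $n^3$ arms $x\in\mathcal U$ have $x^\top Wx>22/m$. The same holds for $\mathcal V$.*
- **(P3)** *For all polynomials $g_1,g_2$ on $\mathbb R^{2n}$ of degree at most four, the function $f=e^{g_1}\mathbf 1\{g_1\le m/4,\ g_2\le m\}$ satisfies*
$$\Big|\frac1K\sum_{i=1}^Kf(u^{(i)},v^{(i)})-\mathbb E_{(u,v)\sim N(0,I_{2n})}f(u,v)\Big|\le e^{-m/8}.$$

Property (P2) says that a learner with little information cannot reduce its uncertainty about many arms at once. Property (P3) says that the codebook averages truncated likelihood functions as a Gaussian would. Both hold uniformly, so they apply to a learner who knows the codebook. We fix one such codebook from now on.

**The cell game.** A pair $(u,v)$ is drawn from one of two priors. The *decoy prior* is $N(0,I_{2n})$, and the *planted prior* is uniform on the codebook. For $t=1,\dots,\tau$, the learner selects $(x_t,z_t)\in\mathcal U\times\mathcal V$ and observes
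$$y_t=\gamma\alpha_t\beta_t+\eta_t,\qquad\alpha_t=\langle x_t,u\rangle,\quad\beta_t=\langle z_t,v\rangle.$$
The signal energy it collects is $\mathcal E=\gamma^2\sum_{t\le\tau}\alpha_t^2\beta_t^2$.

Against a decoy, a non-adaptive learner collects expected energy $\gamma^2\tau$. An adaptive learner could hope for much more, since a large $\beta_t$ speeds up learning about $u$, which allows a large $\alpha_t$, and so on. The next lemma shows that this feedback never starts.

**Lemma 2.** *There is a universal constant $C_1\ge1$ such that the following holds. If*
$$\gamma^2\tau\le\frac{m}{C_1\log^2d},\tag{5}$$
*then under the decoy prior every learner has $\mathcal E\le m/16$ with probability at least $1-2d^{-3}$.*

Small energy keeps the posterior density well below the size of the codebook. Then (P3) lets us exchange one prior for the other.

**Theorem 2.** *Suppose (4) and (5) hold. For every learner in the cell game:*

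*(a) the probabilities of any event determined by its observations and internal randomness differ by at most $d^{-2}$ between the two priors;*

*(b) under the planted prior, $\mathcal E\le m$ with probability at least $1-d^{-2}$.*

## 4 Step 2: Packing cells along 4-cycles

The goal of this step is to make the regret grow with the rank. A matrix of size $Ln\times Ln$ and rank $L$ has about $2L^2n$ degrees of freedom, which is enough for $L^2$ cells. The difficulty is to let a single pair of arms read one group of cells without interference from the others.

**Reduction to independent cells.** Let $L\ge16$, $S\subseteq\{1,\dots,\lfloor L/3\rfloor\}$ and $w\in(0,1]$. Cells are indexed by $(j,s)\in\mathbb Z_L\times S$, and $j$ is the *group* of the cell. Given vectors $u_{j,s},v_{j,s}\in\mathbb R^n$, define $U,V\in\mathbb R^{Ln\times L}$ by
$$U=\sum_{j,s}w^{s^2}(e_{j+s}\otimes u_{j,s})\,e_{j+2s}^\top,\qquad V=\sum_{j,s}w^{s^2}(e_{j+3s}\otimes v_{j,s})\,e_{j+2s}^\top,$$
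with indices of basis vectors taken modulo $L$. For $p=(p_s)\in\mathcal U^S$ and $q=(q_s)\in\mathcal V^S$, let
$$\tilde x(j,p)=\sum_{s\in S}w^{s^2}e_{j+s}\otimes p_s,\qquad\tilde z(j,q)=\sum_{s\in S}w^{-3s^2}e_{j+3s}\otimes q_s.$$

Think of groups, row blocks, rank indices and column blocks as four layers of a graph. Cell $(j,s)$ occupies the 4-cycle $(j,\,j+s,\,j+2s,\,j+3s)$. The number $\tilde x(j,p)^\top UV^\top\tilde z(j,q)$ is a sum over all 4-cycles that pass through $j$ and visit each layer. These correspond to solutions in $S$ of
$$s_1+s_2+s_3=3s_4.\tag{6}$$
The cells of group $j$ are the trivial solutions $s_1=s_2=s_3=s_4$. We remove the other solutions in one of two ways.

- **Design A.** Take $w=1$ and a set $S$ in which (6) has only trivial solutions. The construction of Behrend (1946), recalled in Appendix D, gives $|S|\ge Le^{-C\sqrt{\log L}}$.
- **Design B.** Take $w=d^{-2}$ and $S=\{1,\dots,\lfloor L/3\rfloor\}$, so that $|S|\ge L/4$. The weights suppress the nontrivial solutions, as in Strassen (1987).

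Design A works at polynomial horizons. Design B needs a longer horizon but loses only a constant factor in $|S|$.

**Lemma 3.** *Suppose $Ln\le d$ and all $\|u_{j,s}\|^2,\|v_{j,s}\|^2\le2n$. In either design, for all $j,p,q$,*
$$\Big|\tilde x(j,p)^\top UV^\top\tilde z(j,q)-\sum_{s\in S}\langle p_s,u_{j,s}\rangle\langle q_s,v_{j,s}\rangle\Big|\le\frac2d.$$

**Penalizing mismatched pairs.** The learner chooses its two arms separately, so it can combine arms from different groups. We call such a pair *mismatched*. Lemma 3 does not cover mismatched pairs, and they can be very informative. We make them expensive.

Let $R=\sqrt L\,w^{-L^2}$, which bounds every $\|\tilde x\|$ and $\|\tilde z\|$. The arm sets and the parameter are
$$\mathcal X=\Big\{\tfrac1{\sqrt2}\big(e_j,\ \tilde x(j,p)/R\big)\Big\}_{j,p},\qquad\mathcal Z=\Big\{\tfrac1{\sqrt2}\big(e_j,\ \tilde z(j,q)/R\big)\Big\}_{j,q},$$
$$\Theta^*=\begin{pmatrix}I_L/(2\sqrt L)&0\\0&2\gamma R^2\,UV^\top\end{pmatrix},\tag{7}$$
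padded with zeros to dimension $d$. The matrix has rank at most $2L$. The arms labeled $(j,p)$ and $(j',q)$ have mean reward
$$\frac{\mathbf 1\{j=j'\}}{4\sqrt L}+\gamma\,\tilde x(j,p)^\top UV^\top\tilde z(j',q).\tag{8}$$
We will take $\gamma$ proportional to $T^{-1/2}$. A mismatched pair then has a cost that does not depend on $T$, while the information it gives decays like $1/T$.

**Overall regret.** Combining the two steps gives the following bound.

**Theorem 3.** *Suppose (4) holds, and that $L\ge16$, $L(n+1)\le d$, $2L\le r$ and $mL\le\log N$. In either design, if $T\ge d^{20}w^{-8L^2}$, then*
$$\mathfrak R(d,r,N,T)\ \ge\ c\,\frac{|S|\,n\sqrt{mLT}}{\log d}.$$

Optimizing $L$, $n$ and $m$ yields our main result.

**Corollary 1.** *There is a universal constant $C$ such that, for all $d\ge C$, $1\le r\le d$, $d^C\le N\le\infty$ and $T\ge d^{20}$,*
$$\mathfrak R(d,r,N,T)\ \ge\ \frac{d\sqrt{T\min\{\log N,\sqrt{dr}\}}}{C\,e^{C\sqrt{\log r}}\,\log^{3/2}d}.$$
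*If $T\ge d^{20+r^2}$, the bound holds without the factor $e^{C\sqrt{\log r}}$.*

**Remark.** The unknown block of (7) has singular values proportional to $T^{-1/2}$. Corollary 1 is therefore consistent with guarantees that depend on the inverse of the smallest nonzero singular value. It shows that, for $r\le d^{1-\Omega(1)}$, no guarantee of order $d\sqrt{rT}$ can be free of all such instance-dependent factors.

## 5 Upper bound

The matching upper bound is the standard one for linear bandits with finitely many arms (Auer, 2002; Bubeck et al., 2012). We claim no novelty for it. Appendix F includes a proof because we need a version for Gaussian noise with no $\log T$ factor.

**Theorem 4.** *For all $d,r,T$ and $2\le N<\infty$, we have $\mathfrak R(d,r,N,T)\le8d\sqrt{T\log N}$.*

Together with Corollary 1, this determines the minimax regret over a wide range.

**Corollary 2.** *Let $d\ge C$, $1\le r\le d$ and $d^C\le N\le\exp(\sqrt{dr})$. If $T\ge d^{20}$, then*
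$$\mathfrak R(d,r,N,T)=d^{\,1+o(1)}\sqrt{T\log N},$$
*where the $o(1)$ term tends to zero as $d\to\infty$, uniformly in $r$, $N$ and $T$. If $T\ge d^{20+r^2}$, then*
$$\frac{c\,d\sqrt{T\log N}}{\log^{3/2}d}\ \le\ \mathfrak R(d,r,N,T)\ \le\ 8d\sqrt{T\log N}.$$

For $N=\infty$ and $r=d^{1-o(1)}$, Corollary 1 gives $d^{3/2-o(1)}\sqrt T$. The exponent of $d$ in the bound of Jang et al. (2021) is therefore optimal for such ranks.

## 6 Related work

The closest works are Jun et al. (2019), who introduced the problem and obtained regret $\tilde O(d^{3/2}\sqrt{rT})$ under conditioning assumptions, and Jang et al. (2021), who obtained $\tilde O(d^{3/2}\sqrt T)$ without them. Lu et al. (2021) allow general matrices as arms and prove a lower bound of $\Omega(dr\sqrt T)$. Their arm set is the Frobenius ball, so that bound does not apply to pairs of arms. Kang et al. (2022) and Jang et al. (2024) give $\sqrt T$ guarantees that depend on the geometry of the arm set and on the smallest nonzero singular value.

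On Euclidean balls, adaptive amplification of the signal is the basis of the algorithms of Lattimore and Hao (2021) and Huang et al. (2021). Rajaraman et al. (2023) prove lower bounds for ridge bandits by limiting how fast the correlation between action and parameter can grow. Lemma 2 has the same aim, but it uses the conditional Gaussian structure of the bilinear model and the geometry of the codebook. Lower bounds above the linear-bandit rate were recently proved for convex bandits by Rajaraman and Han (2026). Blanchard et al. (2026) settled adversarial bandit PCA on the sphere. Neither result concerns the model (1).

Several of our tools come from other areas. Replacing a prior by a random codebook is the soft-covering idea of Wyner (1975) and Han and Verdú (1993). We need a uniform version, since the learner's queries depend on the codebook. Design A is the construction of Ruzsa and Szemerédi (1978) with 4-cycles in place of triangles; see Alon (2002) for this use of Behrend sets with longer cycles. Design B follows Strassen's (1987) degeneration of matrix multiplication into independent products, which Vrana and Christandl (2017) extended to cycles and other graphs. The possibility of packing nearly $L^2$ independent 4-cycles is thus known. Our contribution is to turn such a packing, together with Theorem 2, into a bandit lower bound.

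## 7 Conclusion

We determined the minimax regret of rank-$r$ bilinear bandits with up to $\exp(\sqrt{dr})$ arms, to within subpolynomial factors. In that range, low rank gives no polynomial advantage over the linear reduction.

Three questions remain. The main one is whether $d^{5/4}r^{1/4}\sqrt T$ is attainable on all arm sets. Second, our dependence on $r$ relies on the cost of mismatched pairs, so the proof does not extend to pure exploration, where the rate may be smaller. Third, we did not optimize the condition $T\ge d^{20}$, and we do not know the shortest horizon at which (3) holds.

## References

- Alon, N. Testing subgraphs in large graphs. *Random Structures & Algorithms*, 21, 2002.
- Auer, P. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3, 2002.
- Behrend, F. A. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32, 1946.
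- Blanchard, M., Ostrovskii, D., and Saha, A. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
- Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 36, 1989.
- Bubeck, S., Cesa-Bianchi, N., and Kakade, S. M. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 39, 1993.
- Huang, B., Huang, K., Kakade, S. M., Lee, J. D., Lei, Q., Wang, R., and Yang, J. Optimal gradient-based algorithms for non-concave bandit optimization. *NeurIPS*, 2021.
- Jang, K., Jun, K.-S., Yun, S.-Y., and Kang, W. Improved regret bounds of bilinear bandits using action space analysis. *ICML*, 2021.
- Jang, K., Zhang, C., and Jun, K.-S. Efficient low-rank matrix estimation, experimental design, and arm-set-dependent low-rank bandits. *ICML*, 2024.
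- Jun, K.-S., Willett, R., Wright, S., and Nowak, R. Bilinear bandits with low-rank structure. *ICML*, 2019.
- Kang, Y., Hsieh, C.-J., and Lee, T. C. M. Efficient frameworks for generalized low-rank matrix bandit problems. *NeurIPS*, 2022.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian J. Math.*, 12, 1960.
- Lattimore, T. and Hao, B. Bandit phase retrieval. *NeurIPS*, 2021.
- Lu, Y., Meisami, A., and Tewari, A. Low-rank generalized linear bandit problems. *AISTATS*, 2021.
- Rajaraman, N. and Han, Y. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
- Rajaraman, N., Han, Y., Jiao, J., and Ramchandran, K. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.
- Ruzsa, I. Z. and Szemerédi, E. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18, 1978.
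- Strassen, V. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 375/376, 1987.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Vrana, P. and Christandl, M. Entanglement distillation from Greenberger–Horne–Zeilinger shares. *Comm. Math. Phys.*, 352, 2017.
- Wyner, A. D. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 21, 1975.

# Supplementary Material

## A Proof of Lemma 1

Draw the $K$ pairs independently from $N(0,I_{2n})$. We bound three failure probabilities by $1/10$ each. Note that (4) forces $n\ge C_0^2$.

**(P1).** A $\chi^2_n$ variable leaves $[n/2,2n]$ with probability at most $2e^{-n/16}$. A union bound gives failure probability at most $4e^{\sqrt n-n/16}\le1/10$.

**(P2).** Let $\mathcal W$ be the set of matrices in (P2). Fix $W\in\mathcal W$ with eigenvalues $\lambda_i\in[0,1]$. For $u\sim N(0,I_n)$,
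$$\mathbb E\,e^{u^\top Wu/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le e^{m/2},$$
so $\mathbb P(u^\top Wu>10m)\le e^{-2m}$. The probability that $n^3$ of the vectors $u^{(i)}$ exceed this threshold is at most $(Ke^{-2m})^{n^3}\le e^{-mn^3}$.

The set $\mathcal W$ contains a $1/(2n)$-net in operator norm of size at most $(1+4n)^{n^2}$. With probability at least $1-2(1+4n)^{n^2}e^{-mn^3}\ge9/10$, every net point has fewer than $n^3$ violations on each side.

Under (P1), moving from $W$ to the nearest net point changes $u^{(i)\top}Wu^{(i)}$ by at most $1$. Hence, with fewer than $n^3$ exceptions, the arms $x\in\mathcal U$ satisfy
$$x^\top Wx\le\frac{11m}{n/2}\le\frac{22}m,$$
where we used $m^2\le n$. The same holds for $\mathcal V$.

**(P3).** Let $\mathcal C$ be the class of intersections of three sets of the form $\{g>0\}$ or $\{g\le0\}$, where $g$ is a polynomial on $\mathbb R^{2n}$ of degree at most four. Each such set is a halfspace in $O(n^4)$ monomials. So $\mathcal C$ has VC dimension $O(n^4)$ (Blumer et al., 1989).

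For a class of VC dimension $D$ and $K$ independent samples, the expected largest deviation between empirical and true measure is at most $C\sqrt{D/K}$ (Vershynin, 2018, Theorem 8.3.23). By Markov's inequality, with probability at least $9/10$ all deviations on $\mathcal C$ are at most $Cn^2e^{-m/2}$. Now write
$$f=\int_0^{e^{m/4}}\mathbf 1\{g_1>\log s,\ g_1\le m/4,\ g_2\le m\}\,ds.$$
The deviation for $f$ is at most $Cn^2e^{-m/4}$, which is at most $e^{-m/8}$ by (4). ∎

## B Proof of Lemma 2

We condition on the learner's internal randomness, so the learner is deterministic. We use the following standard bound. If an adapted sequence $\xi_s$ is conditionally $N(0,\sigma_s^2)$ given the past, and $\sum_s\sigma_s^2\le\sigma^2$ almost surely, then
$$\mathbb P\Big(\Big|\sum_s\xi_s\Big|>\lambda\Big)\le2e^{-\lambda^2/(2\sigma^2)}.\tag{9}$$
Define the events
$$A_t=\Big\{\gamma^2\sum_{s\le t}\alpha_s^2\le m\Big\},\qquad B_t=\Big\{\gamma^2\sum_{s\le t}\beta_s^2\le m\Big\},$$
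which decrease in $t$. Set $a_t=|\alpha_t|\mathbf 1_{B_{t-1}}$ and $b_t=|\beta_t|\mathbf 1_{A_{t-1}}$.

**Conditioning on one factor.** Let $\mathcal F_t=\sigma(v,y_1,\dots,y_t)$. The observation $y_t$ is a noisy linear measurement of $u$ along the $\mathcal F_{t-1}$-measurable vector $\gamma\beta_tx_t$. Given $\mathcal F_t$, the law of $u$ is therefore $N(\mu_t,I-W_t)$, where $\mu_0=0$ and
$$W_t=I-\Big(I+\gamma^2\sum_{s\le t}\beta_s^2x_sx_s^\top\Big)^{-1}.$$
Both $W_t$ and $B_t$ are $\mathcal F_{t-1}$-measurable. We have $0=W_0\preceq W_1\preceq\dots\preceq I$ and $\mathrm{tr}\,W_t\le\gamma^2\sum_{s\le t}\beta_s^2$. Given $\mathcal F_{t-1}$, the increment $\mu_t-\mu_{t-1}$ has law $N(0,W_t-W_{t-1})$.

**Flagged arms.** Call $x\in\mathcal U$ *flagged at time $s$* if $B_s$ holds and $x^\top W_sx>22/m$. Apply (P2) at the last time $s\le\tau$ at which $B_s$ holds. Since $W_s$ is increasing, fewer than $n^3$ arms are ever flagged.

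Fix $t$ and put $\xi_s(x)=\langle x,\mu_s-\mu_{s-1}\rangle$. On $B_{t-1}$ we have $\langle x,\mu_{t-1}\rangle=M(x)+M'(x)$, where
$$M(x)=\sum_{s<t}\xi_s(x)\mathbf 1\{x^\top W_sx\le22/m\},\qquad M'(x)=\sum_{s<t}\xi_s(x)\mathbf 1\{x\text{ is flagged at time }s\}.$$

The conditional variances in $M(x)$ sum to at most $22/m$. By (9) and a union bound, for $\lambda^2\ge88$,
$$\mathbb P\big(\max_x|M(x)|>\lambda\big)\le2e^{m-\lambda^2m/44}\le2e^{-\lambda^2/88}.$$

For $M'$, list the arms in the order in which they are first flagged, breaking ties by index, and fix a position $i\le n^3$. The event that the $i$-th arm exists and is flagged at time $s$ is $\mathcal F_{s-1}$-measurable. On that event, so is the identity of the arm. Hence (9) applies with $\sigma^2=1$ to the value of $M'$ at the $i$-th arm, taken to be zero if there is no such arm. Arms that are never flagged have $M'(x)=0$, so
$$\mathbb P\big(\max_x|M'(x)|>\lambda\big)\le2n^3e^{-\lambda^2/2}.$$

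Finally, given $\mathcal F_{t-1}$, the difference $\alpha_t-\langle x_t,\mu_{t-1}\rangle$ is a centered Gaussian with variance at most $1$. Adding the three bounds gives
$$\mathbb P(a_t>3\lambda)\le6d^3e^{-\lambda^2/88}.\tag{10}$$
This holds for all $\lambda>0$, since the right side exceeds $1$ when $\lambda^2<88$. Exchanging the roles of $u$ and $v$ gives the same bound for $b_t$.

**Removing the indicators.** Let $k=\lceil3\log d\rceil$. Integrating (10) gives $\mathbb E\,a_t^{4k}\le6d^3(1584k)^{2k}$, so the $L^k$ norm of $a_t^4$ is at most $C\log^2d$. By the inequalities of Minkowski and Markov, there is a universal $C_2\ge1$ such that, with probability at least $1-2e^{-k}\ge1-2d^{-3}$,
$$\frac1\tau\sum_{t\le\tau}a_t^4\le C_2\log^2d\qquad\text{and}\qquad\frac1\tau\sum_{t\le\tau}b_t^4\le C_2\log^2d.$$
Set $C_1=16C_2$ and work on this event. By (5) and the Cauchy–Schwarz inequality, each of $\gamma^2\sum a_t^4$, $\gamma^2\sum b_t^4$, $\gamma^2\sum a_t^2$ and $\gamma^2\sum b_t^2$ is at most $m/16$.

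The events $A_0$ and $B_0$ always hold. If $A_{t-1}$ and $B_{t-1}$ hold, then $a_s=|\alpha_s|$ and $b_s=|\beta_s|$ for all $s\le t$, so $A_t$ and $B_t$ hold too. By induction all the indicators equal $1$. Therefore
$$\mathcal E\le\frac{\gamma^2}2\sum_{t\le\tau}(a_t^4+b_t^4)\le\frac m{16}.\qquad∎$$

## C Proof of Theorem 2

It again suffices to treat a deterministic learner. The observations $\omega=(y_1,\dots,y_\tau)$ then determine all the arms played. Given $(u,v)$, the density of $\omega$ with respect to $N(0,I_\tau)$ is
$$\Lambda_\omega(u,v)=\exp\Big(\gamma\sum_ty_t\langle x_t,u\rangle\langle z_t,v\rangle-\tfrac12\mathcal E_\omega(u,v)\Big),$$
where $\mathcal E_\omega(u,v)$ is the energy. Let $\bar\Lambda_\omega$ be the average of $\Lambda_\omega$ under the decoy prior, and set $g_\omega=\log(\Lambda_\omega/\bar\Lambda_\omega)$. For fixed $\omega$, both $g_\omega$ and $\mathcal E_\omega$ are polynomials of degree at most four in $(u,v)$. So (P3) applies to
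$$f_\omega=e^{g_\omega}\mathbf 1\{g_\omega\le m/4,\ \mathcal E_\omega\le m\}.$$
Let $F(\omega)\le1$ be the Gaussian average of $f_\omega$, and let $\hat F(\omega)$ be its codebook average. Then $\hat F\ge F-e^{-m/8}$.

Let $Q$ and $P$ be the laws of $\omega$ under the decoy and planted priors. Under either prior, the joint law of $(\omega,u,v)$ has density $e^{g_\omega(u,v)}$ with respect to the product of $Q$ and that prior.

**The truncation is rarely active.** Under the decoy prior, consider three events.

- We have $\mathcal E\le m/16$ except with probability $2d^{-3}$, by Lemma 2.
- We have $\log\Lambda_\omega(u,v)\le\mathcal E+m/16$ except with probability $e^{-m/16}$. Indeed, $\Lambda_\omega e^{-\mathcal E}=\exp(\gamma\sum_t\alpha_t\beta_t\eta_t-\mathcal E/2)$ has mean one.
- We have $\bar\Lambda_\omega\ge e^{-m/16}$ except with probability $e^{-m/16}$, because $\bar\Lambda_\omega$ is the density of $Q$ with respect to $N(0,I_\tau)$.

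When all three occur, $g_\omega\le3m/16$ and $\mathcal E\le m$. Taking $C_0\ge48$, we get
$$\mathbb E_QF\ge1-4d^{-3}\qquad\text{and}\qquad e^{-m/8}\le d^{-3}.$$

**Conclusion.** The density $dP/dQ$ is the codebook average of $e^{g_\omega}$, so it is at least $\hat F$. The total variation distance between $P$ and $Q$ is thus
$$\mathbb E_Q(1-dP/dQ)_+\le\mathbb E_Q(1-F)+e^{-m/8}\le5d^{-3}\le d^{-2}.$$
This proves (a). Under the planted prior, the probability of $\mathcal E\le m$ is at least $\mathbb E_Q\hat F\ge1-5d^{-3}$, which proves (b). ∎

## D Proof of Lemma 3

Expand $\tilde x(j,p)^\top UV^\top\tilde z(j,q)$ and follow the indices.

- A term $s_1$ of $\tilde x$ selects row block $j+s_1$.
- A term of $U$ in that row block, with parameter $s_2$, leads to rank index $j+s_1+s_2$.
- A term of $V$ at that rank index, with parameter $s_3$, leads to column block $j+s_1+s_2+s_3$.
- That block must equal $j+3s_4$ for a term $s_4$ of $\tilde z$.

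Both $s_1+s_2+s_3$ and $3s_4$ lie in $[3,L]$, so the congruence modulo $L$ is the equation (6). Under (6), the total exponent of $w$ is
$$s_1^2+s_2^2+s_3^2-3s_4^2=\sum_{i=1}^3(s_i-s_4)^2.$$
Hence
$$\tilde x(j,p)^\top UV^\top\tilde z(j,q)=\sum_{\text{solutions of (6)}}w^{\sum_{i\le3}(s_i-s_4)^2}\,\langle p_{s_1},u_{j+s_1-s_2,\,s_2}\rangle\,\langle q_{s_4},v_{j+3s_4-3s_3,\,s_3}\rangle.$$
The trivial solutions give the sum in the lemma. In Design A there are no others. In Design B there are at most $L^3$ others. Each has exponent at least $2$, since the three differences sum to zero and are not all zero. Together they contribute at most $2nL^3w^2\le2/d$ in absolute value. ∎

**Behrend's construction.** Let $L'=\lfloor L/3\rfloor$, $k=\lceil\sqrt{\log L'}\rceil$ and $b=\lfloor(L')^{1/k}/3\rfloor$. If $b=0$, then $L$ is bounded and $S=\{1\}$ suffices. Otherwise, map each $a\in\{0,\dots,b-1\}^k$ to the integer $1+\sum_{i=1}^ka_i(3b)^{i-1}\le L'$. Let $S$ be the image of the vectors with the most common value of $\|a\|^2$. Then
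$$|S|\ge\frac{b^k}{kb^2}\ge Le^{-C\sqrt{\log L}}.$$
No carries occur in base $3b$, so a solution of (6) gives four vectors on a sphere, one of which is the average of the other three. By strict convexity, they are equal.

## E Proof of Theorem 3 and Corollary 1

### Proof of Theorem 3

We use the instance (7). Each arm set has at most $LK^{|S|}\le e^{mL}\le N$ elements. Fix any algorithm, and set
$$\tau=\Big\lceil\frac{4T}L\Big\rceil,\qquad\gamma^2=\frac m{C_1\tau\log^2d},\qquad\Delta=\frac{\gamma|S|n}4,\qquad H=2nL^2R^2.$$
Then $\tau\le5T/L\le T/2$ and $H\le2d^3w^{-2L^2}$. Using the assumption on $T$, and taking $C_0\ge1024$, we obtain
$$\gamma^2T\le mL\le d,\qquad\gamma H^2\le4d^{-7/2},\qquad\Delta\le\gamma H\le\frac1{16\sqrt L}.\tag{11}$$
Let $T_j$ count the rounds in which both arms name group $j$, and let $T_\times$ count the mismatched rounds.

**An ideal model.** In the ideal model, mismatched pairs have mean reward $0$. The pair labeled $(j,p)$ and $(j,q)$ has mean reward
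$$\frac1{4\sqrt L}+\gamma\sum_{s\in S}\langle p_s,u_{j,s}\rangle\langle q_s,v_{j,s}\rangle.$$
First draw all cells independently from the decoy prior. Some group $J$ has $\mathbb E\,T_J\le T/L$, so $\mathbb P(T_J\le\tau)\ge3/4$.

Now switch the cells of group $J$ to the planted prior, one at a time, keeping all cells independent. We claim that each switch changes $\mathbb P(T_J\le\tau)$ by at most $d^{-2}$.

To see this for cell $(J,s)$, we build a learner for the cell game. It samples all other cells itself and runs the bandit algorithm. When both arms name group $J$, it queries $(p_s,q_s)$ and adds the remaining terms of the mean reward, which it knows. It simulates every other round without a query. It stops if group $J$ is selected for the $(\tau+1)$-th time, and it spends any unused queries arbitrarily. This learner makes $\tau$ queries and determines whether $T_J\le\tau$. The claim follows from Theorem 2(a).

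Let $\Pi$ be the prior obtained after all the switches. Under $\Pi$, in the ideal model,
$$\mathbb P(T_J\le\tau)\ge\frac34-|S|d^{-2}\ge\frac{11}{16}.\tag{12}$$

**Regular parameters.** Call a draw from $\Pi$ *regular* if two conditions hold:

- every cell vector has squared norm at most $2n$;
- for every cell $(j,s)$ with $j\ne J$, we have $|\langle x,u_{j,s}\rangle|\le2\sqrt m$ for all $x\in\mathcal U$ and $|\langle z,v_{j,s}\rangle|\le2\sqrt m$ for all $z\in\mathcal V$.

By (P1) and Gaussian tail bounds, a draw fails to be regular with probability at most $2L^2(2e^{-n/16}+2e^{-m})\le1/16$.

Fix a regular draw. Distinct cells occupy distinct blocks of $U$ and of $V$, so $\|UV^\top\|_F\le\|U\|_F\|V\|_F\le2nL^2$. Thus $\|\Theta^*\|_F\le\frac12+2\gamma H\le1$, and the second term of (8) is at most $\gamma H$ in absolute value. By (11), every mismatched round has regret at least
$$\frac1{4\sqrt L}-2\gamma H\ge\frac1{8\sqrt L}\ge\Delta.$$

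In group $J$, playing the planted directions earns at least $\gamma n/2$ per cell. In any other group, each cell gives at most $4\gamma m$. By Lemma 3, a round in which both arms name a group other than $J$ has regret at least
$$\gamma|S|(n/2-4m)-4\gamma/d\ge\Delta.$$

Let $M_0=\lfloor(16\gamma H)^{-2}\rfloor$ and $E=\{T_J\le\tau\}\cup\{T_\times>M_0\}$. We claim that
$$\mathrm{Regret}_T\ge T\Delta/2\quad\text{on }E.\tag{13}$$
If $T_J\le\tau$, this holds because $\tau\le T/2$. If $T_\times>M_0$, the regret is at least $(2048\sqrt L\,\gamma^2H^2)^{-1}$. By (11), the ratio of this quantity to $T\Delta/2$ is
$$\frac1{256\sqrt L\,|S|\,n\,(\gamma^2T)(\gamma H^2)}\ge\frac d{1024}\ge1.$$

**From the ideal model to the real one.** Keep the regular draw fixed. Consider a third model that uses the real means until the $(M_0+1)$-th mismatched pair is selected, and the ideal means from that round on. The event $E$ has the same probability in this model as in the real one, since $E$ has already occurred when the two diverge.

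The means of the third model differ from the ideal ones by at most $\gamma H$ in at most $M_0$ mismatched rounds. In all other rounds they differ by at most $2\gamma/d$, by Lemma 3. By the chain rule, the relative entropy between the two laws of the history is at most
$$\frac12\Big(M_0\gamma^2H^2+\frac{4\gamma^2T}{d^2}\Big)\le\frac1{256}.$$
By Pinsker's inequality, the real and ideal probabilities of $E$ differ by at most $1/16$.

Combining this with (12), the probability that the draw is regular and $E$ occurs in the real model is at least $\frac{11}{16}-\frac1{16}-\frac1{16}>\frac12$. Regret is nonnegative, so by (13) some regular draw has expected regret at least
$$\frac{T\Delta}4=\frac{\gamma|S|nT}{16}\ge\frac{|S|\,n\sqrt{mLT}}{16\sqrt{5C_1}\,\log d}.\qquad∎$$

### Proof of Corollary 1

Let $\ell=C_0\log d$. Take $C$ large enough that $d\ge C_0$, $64\ell\le\sqrt d$ and $\log N\ge\ell$. Define
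$$h=\min\{\log N,\ \sqrt{dr},\ d/\ell\},\qquad L=\big\lfloor\tfrac14\min\{r,\ h/\ell\}\big\rfloor.$$
Then $h\ge\ell$. Since $\sqrt{dr}\le d$, we also have
$$h\ge\min\{\log N,\sqrt{dr}\}/\ell.\tag{14}$$

**Case $L\ge16$.** Set $n=\lfloor d/L\rfloor-1$ and $m=h/(4L)$. Then $n\ge d/(2L)$ and $m\ge\ell$. Moreover,
$$8dL\ge\min\{dr,\ dh/\ell\}\ge h^2,$$
so $m^2\le d/(2L)\le n$. Thus (4) holds, and so do $L(n+1)\le d$, $2L\le r$ and $mL\le\log N$. Theorem 3 gives
$$\mathfrak R(d,r,N,T)\ge c\,\frac{|S|}L\cdot\frac{d\sqrt{hT}}{\log d}.$$
Design A requires $T\ge d^{20}$ and has $|S|/L\ge e^{-C\sqrt{\log r}}$. Design B has $|S|/L\ge1/4$ and requires $T\ge d^{20+16L^2}$, which follows from $T\ge d^{20+r^2}$. Both claims now follow from (14).

**Case $L<16$.** Here $r<64$ or $h<64\ell$, and in either case $h\le8\sqrt d$. Use a single cell with
$$n=d,\qquad m=\min\{h,\sqrt d\},\qquad\tau=T,\qquad\gamma^2=\frac m{C_1T\log^2d}.$$
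Then (4) and (5) hold, and $m\ge h/8$. Let $\mathcal X=\mathcal U$, $\mathcal Z=\mathcal V$ and $\Theta^*=\gamma uv^\top$, with $(u,v)$ drawn from the planted prior. There are at most $e^m\le N$ arms on each side, and $\|\Theta^*\|_F\le2\gamma d\le1$.

The best pair earns at least $\gamma d/2$ per round. By Theorem 2(b) and the Cauchy–Schwarz inequality, with probability at least $1/2$ the learner's total mean reward is at most $\sqrt{T\mathcal E}\le\sqrt{mT}$. Some codeword therefore has expected regret at least
$$\frac12\sqrt{mT}\Big(\frac d{2\sqrt{C_1}\log d}-1\Big)\ge c\,\frac{d\sqrt{hT}}{\log d}.$$
Again (14) completes the proof. ∎

## F Proof of Theorem 4

We use exponential weights with optimal-design exploration, following Bubeck et al. (2012). The features $a=\mathrm{vec}(xz^\top)$ form a set of size at most $N^2$, and their mean rewards $\mu(a)$ lie in $[-1,1]$. Work in their span, of dimension $D\le d^2$; we may assume $D\ge1$. By the theorem of Kiefer and Wolfowitz (1960), some distribution $\pi$ on the features has second-moment matrix $G$ with $a^\top G^{-1}a\le D$ for every feature $a$.

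Let $\rho=\sqrt{\log N/(4DT)}$. If $\rho D>1/2$, then $T<D\log N$ and the trivial bound $2T$ suffices. Otherwise, let $\nu_1$ be uniform. In round $t$, draw $a_t$ from $(1-\rho D)\nu_t+\rho D\pi$, and let $G_t$ be the second-moment matrix of this distribution. Update
$$\nu_{t+1}(a)\propto\nu_t(a)\,e^{\kappa_t(a)y_t},\qquad\kappa_t(a)=\rho\,a^\top G_t^{-1}a_t.$$

Since $G_t\succeq\rho DG$, we have $|\kappa_t(a)|\le1$. With $\mathbb E_t$ denoting expectation given the past,
$$\mathbb E_t[\kappa_t(a)y_t]=\rho\mu(a),\qquad\sum_a\nu_t(a)\,\mathbb E_t[\kappa_t(a)^2]\le2\rho^2D.$$
For $|\kappa|,|\mu|\le1$ we have $e^{\kappa\mu+\kappa^2/2}\le1+\kappa\mu+3\kappa^2$. Using $\log x\le x-1$, this gives
$$\mathbb E_t\log\sum_a\nu_t(a)e^{\kappa_t(a)y_t}\le\rho\sum_a\nu_t(a)\mu(a)+6\rho^2D.$$

The logarithms on the left telescope. Their sum is at least $\sum_t\kappa_t(a^*)y_t-2\log N$, where $a^*$ is an optimal feature. Taking expectations and adding the exploration cost $2\rho DT$, we get
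$$\mathbb E[\mathrm{Regret}_T]\le\frac{2\log N}\rho+8\rho DT=8\sqrt{DT\log N}\le8d\sqrt{T\log N}.\qquad∎$$
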